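# Robustness of Preferential Attachment Networks Grown from Non-Robust Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preferential attachment network in which each new node makes $r$ links is known to be $r$-robust if its initial network (the seed) is $r$-robust. We ask what happens when the seed is not robust. For $r\ge2$, we show that growth almost surely repairs every seed with at least $r$ nodes and no isolated nodes, but that robustness can arrive polynomially later than connectivity. Starting from any $d$-regular seed on $N$ nodes with $1\le d<r$, the network with high probability becomes $r$-connected at size $N^{1+2/d+o(1)}$, and $r$-robust only at size $N^{1+2/r+2(r+1)/(rd)+o(1)}$. For these seeds, one additional link per node makes the two exponents equal. For every fixed non-robust seed with at least $2r^2$ nodes, we also find the exact exponent at which the probability of not being $r$-robust decays.

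## I. Introduction

Many local dynamics on networks, including resilient consensus and threshold contagion, are governed by the property of $r$-robustness [2], [3]. It is stronger than $r$-connectivity, and in the worst case the two are far apart. Zhang, Fata and Sundaram [1] showed that they nevertheless agree in Erdős–Rényi graphs, in one-dimensional geometric graphs, and in the preferential attachment model of Barabási and Albert [5]. Later work has treated random intersection graphs [6] and random $K$-out graphs [7]; see [8] for a survey.

The result for preferential attachment assumes that the seed is already $r$-robust. Its proof uses only the fact that adding a node with $r$ links preserves robustness, so the attachment rule plays no part. The assumption is coNP-complete to check [1], and it fails for simple seeds such as long rings. It was observed in [4] that growth may increase robustness, with no guarantee that it will. We therefore ask: *does preferential attachment create robustness, and if so, does robustness arrive together with connectivity?* We know of no earlier result on this question.

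For $r\ge2$ links per node, the answers are yes and no, respectively. Every seed with at least $r$ nodes, none isolated, is eventually repaired. For a fixed non-robust seed with at least $2r^2$ nodes, the probability that the network with $n$ nodes is not $r$-robust is $n^{-r\nu/(2(r+1))+o(1)}$, where $\nu$ is an explicit parameter of the seed. The probability that it is not $r$-connected is at most $n^{-\nu/2+o(1)}$, which is much smaller.

For large regular seeds of degree at most $r$, we determine the exponent of the typical repair time. For example, with three links per node, a ring of $N$ nodes becomes 3-connected at size $N^{2+o(1)}$ and 3-robust at size $N^{3+o(1)}$. With four links per node, both happen at size $N^{2+o(1)}$.

Several earlier results are related to our arguments. The lasting influence of the seed on preferential attachment trees was studied in [9]. The scale $\sqrt n$ that appears below is also the critical scale for bootstrap percolation from a random initial set [10]. Sets of descendants and ancestors were analyzed in [11], [12], and the logarithmic growth of common neighborhoods in [13]. Our subgraph count uses edge probability bounds of the kind developed in [14]. The additional difficulty here is that robustness concerns all pairs of sets, chosen after the whole network has been seen. Our proofs rely only on standard probabilistic inequalities.

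Section II defines the model, and Section III gives estimates for the growth of sets. Section IV contains the main lemma. Sections V and VI treat fixed seeds and large regular seeds, respectively, and Section VII concludes.

## II. Robustness of Growing Networks

All graphs are simple and undirected, and $[n]=\{1,\dots,n\}$.

**Definition 1** ([2]). A set $S$ of nodes is **$r$-reachable** if some node of $S$ has at least $r$ neighbors outside $S$. A graph is **$r$-robust** if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.

We call a nonempty set **closed** if it is not $r$-reachable. A **cut** is a pair of disjoint closed sets, called its **sides**; this is an $(r-1)$-degree cut in the terminology of [1]. The sides need not cover the graph. A graph is $r$-robust exactly when it has no cut.

**Definition 2** (Preferential Attachment). Fix integers $q\ge r\ge2$. The **seed** $G_N$ is a graph on $[N]$ with $N\ge q$ and no isolated nodes. For $n\ge N$, the graph $G_{n+1}$ is obtained by joining node $n+1$ to $q$ distinct **parents** in $G_n$. The parents are picked one at a time, with probability proportional to degree in $G_n$ among the nodes not yet picked.

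Children and descendants are defined accordingly. The **volume** $\operatorname{vol}_n(X)$ is the sum of the degrees in $G_n$ of the nodes of $X\cap[n]$.

**Lemma 1.** *If $S$ is closed in $G_n$, then every non-seed node of $S$ has a parent in $S$, and $S\cap[k]$ is closed in $G_k$ for $N\le k\le n$.*

*Proof.* A non-seed node has $q\ge r$ parents, which gives the first claim. Hence the oldest node of $S$ is in the seed, and $S\cap[k]$ is nonempty. Deleting nodes cannot increase a node's number of outside neighbors. ∎

This recovers the fact from [2], [3] that $r$-robustness is never lost. The same is true of $r$-connectivity. Let $\tau_{\rm rob}$ and $\tau_{\rm con}$ be the first values of $n$ for which $G_n$ is $r$-robust and $r$-connected, respectively.

When $q=r$, a closed set $A$ of the seed together with all of its descendants is closed forever. Indeed, each descendant has at most $r-1$ parents and no children outside this set. Informally, this explains our exponents. If $A$ receives its first child at time $m$, it has about $(n/m)^{(r+1)/2}$ descendants at time $n$. A second closed set can avoid them until they number about $\sqrt{Nn}$, which happens when $n^r\approx Nm^{r+1}$. Connectivity, in contrast, is repaired soon after time $m$.

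## III. Growth of Sets

We follow the process up to a time $T$, in one of two regimes:

- **(F)** The seed is fixed and $T\to\infty$.
- **(R)** The seed is $d$-regular with $1\le d\le r$, $N\to\infty$, and $T=\lfloor N^\gamma\rfloor$ for a fixed $\gamma>1$.

Put $\omega=\ln T$. An event holds **with overwhelming probability** (w.o.p.) if its failure probability is $O(T^{-K})$ for every fixed $K$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $q$, on the seed in (F), and on parameters fixed earlier. Inequalities are asserted for sufficiently large $T$.

The total volume $V_n$ of $G_n$ satisfies $\max\{n,2q(n-N)\}\le V_n\le 2qn+C$. Condition on $G_n$, and let $X,X'\subseteq[n]$ have volumes $y,y'$. At each pick, the available nodes have total degree at least $n-q+1\ge n/q$. So, whatever the earlier picks were,

$$\mathbb P(\text{the pick is in }X)\le qy/n. \tag{1}$$

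This probability is at least $y/V_n$ if no earlier pick was in $X$. Consequently,

$$\mathbb P(n+1\text{ has a parent in }X)\ge\max\Big\{\frac{cy}{n},\ \frac{y}{2n}\Big(1-\frac{Cy}{n}\Big)\Big\}, \tag{2}$$

$$\frac{cyy'}{n^2}\le\mathbb P(n+1\text{ has a parent in }X\text{ and another in }X')\le \frac{Cyy'}{n^2}, \tag{3}$$

where the lower bound in (3) requires $X\cap X'=\emptyset$.

We use the Chernoff bound in the following form. Suppose that, until a stopping time, successive trials have conditional success probabilities at least $p_1,p_2,\dots$, with sum $\mu$. Then the probability of not stopping and having at most $\mu/2$ successes is at most $e^{-\mu/8}$.

The next lemma is proved in the Appendix. Put $b=2q$.

**Lemma 2.** *Let $\sigma\le\sigma'$ be stopping times, and let $Y_n\ge0$ be an adapted process with increments in $[0,b]$. Let $h_n\ge0$ be determined by $G_\sigma$, and put $\Pi_n=\prod_{i=\sigma}^{n-1}(1+h_i)$. Conditionally on $G_\sigma$:*

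*(a) If $\mathbb E[Y_{n+1}-Y_n\mid G_n]\le h_nY_n$ for $\sigma\le n<\sigma'$, then for any $K\ge0$, except with probability $e^{-K/b}$, we have $Y_n\le2(Y_\sigma+K)\Pi_n$ for all $\sigma\le n\le\sigma'$.*

*(b) If $\mathbb E[Y_{n+1}-Y_n\mid G_n]\ge h_nY_n$ for $\sigma\le n<\sigma'$, then except with probability $e^{-Y_\sigma/(4b)}$, we have $Y_n\ge Y_\sigma\Pi_n/4$ for all $\sigma\le n\le\sigma'$.*

We first use it to sharpen (1). Put

$$\alpha=\frac1{2q+1},\qquad n_0=\lceil N\omega^{5/\alpha}\rceil .$$

For $n\ge4qN$, the volume available at each pick is at least $V_n-(q-1)n\ge(q+\frac12)n$. A node of degree $y$ is therefore picked with probability at most $(1-\alpha)y/n$. Apply Lemma 2(a) to the degree of each node $u$, from time $\max\{u,4qN\}$ and with $K=\omega^2$. It follows that w.o.p., for $n_0\le n\le T$, the maximum degree of $G_n$ is at most $C\omega^2n(N/n)^\alpha\le n(n_0/n)^\alpha$.

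Let $\zeta$ be the first $n\in[n_0,T]$ at which the maximum degree exceeds $n(n_0/n)^\alpha$, with $\zeta=T$ if there is none. For $n_0\le n<\zeta$, the available volume is at least $qn(2-(n_0/n)^\alpha)$. Hence, for $n<\zeta$,

$$\mathbb E[\text{number of parents of }n+1\text{ in }X\mid G_n]\le g_ny,\qquad 
g_n=\begin{cases}q^2/n,&n<n_0,\\[2pt] \dfrac{1+(n_0/n)^\alpha}{2n},&n\ge n_0.\end{cases} \tag{4}$$

The sum $\sum_{i=\sigma}^{n-1}g_i$ equals $\frac12\ln(n/\sigma)+O(1)$ if $\sigma\ge n_0$, and $\frac12\ln(n/\sigma)+O(\ln\omega)$ in general.

Since $\zeta=T$ w.o.p., we discard the event $\zeta<T$ once and for all. *Every failure probability below refers to failure together with $\zeta=T$.*

**Lemma 3.** *Let $\sigma\in[n_0,T]$ be a stopping time, and let $X\subseteq[\sigma]$ be determined by $G_\sigma$, with $\operatorname{vol}_\sigma(X)=y$. Let $D$ start as $X$ at time $\sigma$ and absorb every later node that has a parent in $D$. Conditionally on $G_\sigma$:*

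*(a) Except with probability $e^{-K/b}$, $\operatorname{vol}_n(D)\le C(y+K)(n/\sigma)^{(q+1)/2}$ for all $\sigma\le n\le T$.*

*(b) Except with probability $2e^{-y/(4b)}$, $\operatorname{vol}_n(X)\ge cy\sqrt{n/\sigma}$ for all $\sigma\le n\le T$.*

*Moreover, writing $\bar u=\max\{u,N\}$:*

*(c) W.o.p., every node $u$ has degree at most $\omega^C\sqrt{n/\bar u}$ in $G_n$ for all $\bar u\le n\le T$. Also, each seed node together with its descendants has volume at most $\omega^C$ in $G_{n_0}$.*

*Proof.* Each parent in $D$ raises the volume of $D$ by at most $q+1$. Thus (a) follows from (4) and Lemma 2(a) with $h_n=(q+1)g_n$. Part (c) follows in the same way with $K=\omega^2$, taking $h_n=g_n$ for degrees.

For (b), Lemma 2(a) with $K=y$ gives $\operatorname{vol}_n(X)\le Cy\sqrt{n/\sigma}\le C\sqrt{\sigma n}$. While this holds, (2) allows us to apply Lemma 2(b) with $h_n=\max\{0,1-C\sqrt{\sigma/n}\}/(2n)$, for which $\Pi_n\ge c\sqrt{n/\sigma}$. ∎

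## IV. Cuts with Two Active Sides

We now show that a cut can survive only if one of its sides is neglected for a long time. Fix $\eta>0$, put $T_1=\lfloor T^{1-\eta}\rfloor$, and let $m$ be an integer with $NT^\eta\le m\le T_1$.

**Definition 3.** A closed set $S$ of $G_T$ is **active** if its seed part $A=S\cap[N]$ satisfies $\operatorname{vol}_m(A)\ge T^\eta|A|$.

**Lemma 4.** *Suppose that either $q>r$, or $q=r$ and $T_1^{\,r}\ge n_0m^{r+1}$. Then w.o.p. no cut of $G_T$ has two active sides.*

*Proof.* We construct a list of at most $e^{Cn_0}$ random sets, each determined by $G_{T_1}$. We show that w.o.p. every active closed set $S$ contains a set $H$ from the list such that

1. $\operatorname{vol}_n(H)\ge c\sqrt{n_0n}$ for all $T_1\le n\le T$;
2. at most $Cn_0$ children of nodes of $H$ lie outside $S$.

To see that this suffices, take two disjoint sets $H,H'$ from the list. While both satisfy property 1, node $n+1$ has a parent in each with probability at least $cn_0/n$, by (3). These bounds sum to at least $c\eta n_0\omega$ over $T_1\le n<T$. Since $\omega\to\infty$, the Chernoff bound outweighs the $e^{2Cn_0}$ choices of the pair. So w.o.p. any two disjoint sets from the list with property 1 have at least $c\eta n_0\omega/2$ common children. If $H$ and $H'$ belonged to the two sides of a cut, each common child would lie outside at least one side. Property 2 would then allow only $2Cn_0$ of them, a contradiction.

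*Encoding a closed set.* We use a small constant $\delta>0$ depending only on $q$, and then a large integer $\Lambda$ and a small $x>0$ depending on $\delta$. Let $S$ be an active closed set, and put

$$a=|S\cap[N]|,\qquad R=S\cap[n_0],\qquad k=\min\{\Lambda n_0,\lfloor aT^\eta/(2q)\rfloor\}.$$

By Lemmas 1 and 3(c), $\operatorname{vol}_{n_0}(R)\le\min\{Cn_0,a\omega^C\}\le\delta k$. In particular, $R$ belongs to the family of subsets of $[n_0]$ with at most $a\omega^C$ elements. This family has at most $\min\{2^{n_0},T^{a\omega^C}\}\le e^{\delta k}$ members. Also $k\ge\omega^5$, so failure probabilities of the form $e^{-ck}$ may be summed over $a\le N$.

Call a node born after time $n_0$ a **hit** if it has a parent in $S$. A hit is **single** if it has exactly one such parent, and **accepted** if it lies in $S$. Since $S$ is active, its $k$th hit occurs at a time $\sigma\le m$. Moreover,

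$$\operatorname{vol}_\sigma(S)\le\delta k+2qk\le3qk. \tag{5}$$

Let $J\subseteq[k]$ index the rejected hits among the first $k$. By Lemma 1, the data $(a,R,J)$ reconstruct $S\cap[\sigma]$: start from $R$, and add the $i$th hit unless $i\in J$. For *fixed* $(a,R,J)$, this rule defines an adapted set, and the time $\sigma$ of its $k$th hit is a stopping time. We may therefore estimate probabilities for fixed data and take a union bound.

*Case 1: $\operatorname{vol}_n(S)>xn$ for some $n\in[n_0,\sigma]$.*

By (5), this $n$ is at most $n_1=\lceil3q\Lambda n_0/x\rceil$. Put all subsets of $[n_1]$ on the list, and take $H=S\cap[n_1]$. Property 2 holds because $S$ is closed and $|H|\le n_1$. Also $\operatorname{vol}_{n_1}(H)\ge xn_0$.

Consider a fixed $X\subseteq[n_1]$ with $\operatorname{vol}_{n_1}(X)\ge xn_0$, and a constant $L$. By (2), each later node $n+1$ has a parent in $X$ with probability at least $cxn_0/n$. So there is a constant integer $L'$ such that $X$ has volume at least $Ln_1$ at time $L'n_1\le T_1$, except with probability $e^{-Ln_1}$. Lemma 3(b), applied from that time, gives property 1 for $X$ except with probability $2e^{-Ln_1/(4b)}$. For large $L$, these bounds outweigh the $2^{n_1}$ choices of $X$.

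*Case 2: $\operatorname{vol}_n(S)\le xn$ for all $n\in[n_0,\sigma]$.*

Fix $(a,R,J)$. While this volume bound holds, (2) and (3) show that each hit fails to be single with conditional probability at most $Cx$. The probability that the bound holds throughout and at least $\delta k$ of the first $k$ hits are not single is thus at most $2^k(Cx)^{\delta k}$. Choose $x$ to make this at most $e^{-3k}$. There are at most $e^{\delta k}2^k$ pairs $(R,J)$. Hence w.o.p., for every $S$ in Case 2, fewer than $\delta k$ of the first $k$ hits are not single.

Consider the sum, over the nodes of $S\cap[n]$, of $r-1$ minus the number of outside neighbors in $G_n$. It is never negative, and it is at most $r\delta k$ at time $n_0$. A rejected hit lowers it by at least one. An accepted single hit does not raise it, and any other accepted hit raises it by at most $r-1$. Therefore

$$|J|\le2r\delta k. \tag{6}$$

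For small $\delta$, it follows that at least $k/2$ of the first $k$ hits are single and accepted. Such a node has $q-1$ parents outside $S$. This is impossible if $q>r$, so from now on $q=r$. Put $\beta=(r+1)/2$.

We grow two sets from time $\sigma$:

- $D$ starts as $S\cap[\sigma]$ and absorbs every new node with a parent in $D$.
- $Q$ starts as the set of accepted single hits. It absorbs a new node if exactly one of its parents is in $D$ and that parent is in $Q$.

For fixed $(a,R,J)$, both sets are adapted, and they do not depend on how $S$ continues after time $\sigma$. By Lemma 1, $S\subseteq D$. A node of $S$ with $r-1$ parents outside $S$ has all of its children in $S$. By induction, every node of $Q$ is such a node. Thus $Q\subseteq S$, and every subset of $Q$ has property 2.

It remains to show that $Q$ becomes large. By (5) and Lemma 3(a) with $K=k$, we have $\operatorname{vol}_n(D)\le Ck(n/\sigma)^\beta$. By (2) and (3), node $n+1$ joins $Q$ with probability at least

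$$\frac{\operatorname{vol}_n(Q)}{2n}\Big(1-\frac{C\operatorname{vol}_n(D)}{n}\Big),$$

and in doing so it raises the volume of $Q$ by $r+1$. So Lemma 2(b) applies to $\operatorname{vol}_n(Q)$, whose initial value is at least $k$, with

$$h_n=\frac\beta n\max\{0,1-Cu_n\},\qquad u_n=\frac kn\Big(\frac n\sigma\Big)^\beta .$$

Let $\sigma'$ be the first $n\ge\sigma$ with $u_n\ge1$ or $n=T_1$. Since $u_n$ is proportional to $n^{\beta-1}$ and $\beta>1$, we have $\sum_{\sigma\le n<\sigma'}u_n/n=O(1)$. Hence

$$\operatorname{vol}_{\sigma'}(Q)\ge ck(\sigma'/\sigma)^\beta\ge c\sqrt{n_0\sigma'} .$$

The last inequality uses $\sigma'\ge n_0$ if $u_{\sigma'}\ge1$. If $\sigma'=T_1$, it uses $\sigma\le m$ and the hypothesis $T_1^{\,r}\ge n_0m^{r+1}$. Lemma 3(b) now gives property 1 for $H=Q\cap[\sigma']$.

For fixed data, these three growth estimates fail with total probability at most $4e^{-k/(4b)}$. By (6), we can choose $\delta$ so that there are at most $e^{k/(8b)}$ relevant pairs $(R,J)$, and the union bound applies. Finally, put on the list the set $H$ obtained from each triple $(a,R,J)$, taking it to be empty if the $k$th hit has not occurred by time $m$. This adds at most $N2^{(1+\Lambda)n_0}$ sets. ∎

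The corresponding statement for connectivity needs no further relation between $m$ and $T$. It is proved in the Appendix, together with a bound on the probability of being neglected.

**Lemma 5.** *W.o.p., if $G_T$ is not $r$-connected, then it has a cut with a side that is not active.*

**Lemma 6.** *Fix $\nu\ge1$ and $L>0$. For every set $A\subseteq[N]$ with $\operatorname{vol}_N(A)=\nu$,*

$$\mathbb P\big(\operatorname{vol}_m(A)\le LT^\eta\big)\le T^{2\nu\eta}(m/N)^{-\nu/2}.$$

## V. Robustness from a Fixed Seed

**Theorem 1.** *Let $q\ge r\ge2$. Fix a seed that is not $r$-robust, and let $\nu$ be the least volume of a side of a cut of the seed. Then $\tau_{\rm rob}<\infty$ almost surely, and the following hold as $n\to\infty$.*

*(a) $\mathbb P(\tau_{\rm con}>n)\le n^{-\nu/2+o(1)}$. If $q>r$, then also $\mathbb P(\tau_{\rm rob}>n)\le n^{-\nu/2+o(1)}$.*

*(b) If $q=r$, then*

$$\mathbb P(\tau_{\rm rob}>n)\le n^{-\frac{r\nu}{2(r+1)}+o(1)} .$$

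*Equality holds if some side of volume $\nu$ has at least $r$ seed nodes outside it. This is always the case when $N\ge2r^2$.*

*Proof.* We work in regime (F), at size $T$.

*Upper bounds.* By Lemma 1, every cut of $G_T$ restricts to a cut of the seed. The seed has finitely many cuts. So Lemma 6 bounds the probability that some cut of $G_T$ has an inactive side by $T^{C\eta}m^{-\nu/2}$, with $C$ independent of $\eta$.

For (a), take $m=T_1$ in Lemmas 4 and 5. For (b), take $m=\lfloor T^{r/(r+1)-2\eta}\rfloor$, which satisfies the hypothesis of Lemma 4. Letting $\eta\to0$ gives the bounds. They tend to zero, so $\tau_{\rm rob}$ is almost surely finite.

*Lower bound in (b).* Let $(A,B)$ be a cut of the seed with $\operatorname{vol}_N(A)=\nu$. If fewer than $r$ seed nodes lie outside $A$, then

$$N-r+1\le\nu\le\operatorname{vol}_N(B)\le(r-1)(2r-3),$$

so $N<2r^2$. This proves the last sentence of the theorem.

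Now suppose that at least $r$ seed nodes lie outside $A$. Put $X=[N]\setminus(A\cup B)$ and $m=\lceil T^{r/(r+1)+\varepsilon}\rceil$, for a small $\varepsilon>0$. Let $E$ be the event that

- each of the first $r$ new nodes has a parent in $B$;
- no subsequent node up to $n_0$ has a parent in $X$;
- no node up to $m$ has a parent in $A$.

The first $r$ steps comply with positive probability. After them, at least $r$ nodes lie outside $A\cup X$, and this set has bounded volume. Each further step up to $n_0$ thus complies with probability at least $\max\{c,1-C/n\}$, by (1). Each later step complies with probability at least $1-\nu g_n$ while $n<\zeta$, by (4). Hence

$$\mathbb P(E)\ge m^{-\nu/2}T^{-o(1)}. \tag{7}$$

In particular, events that hold w.o.p. still do so given $E$. We show that, given $E$, the graph $G_T$ has a cut with probability $1-o(1)$.

Let $D$ consist of $A$ and its descendants, so that $D$ is closed. By Lemma 3(a), w.o.p.

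$$\operatorname{vol}_n(D)\le\omega^C(n/m)^{(r+1)/2}\qquad(m\le n\le T). \tag{8}$$

Let $O$ start as $X$ and absorb every node whose parents all lie in $O$. On $E$, it has bounded volume at time $n_0$. While $\operatorname{vol}_n(O)\le\sqrt n$, inequalities (3) and (4) allow Lemma 2(a) with $h_n=g_n+Cn^{-3/2}$. This gives $\operatorname{vol}_n(O)\le C\omega^2\sqrt{n/n_0}<\sqrt n$ for all $n_0\le n\le T$, w.o.p.

Put $S=[T]\setminus(D\cup O)$, which contains $B$. Let $W$ consist of $B$ and the nodes of $S$ with a parent in $O$. Apart from children in $D$, a node of $W$ has at most $r-1$ neighbors outside $S$, and a node of $S\setminus W$ has none. So $(D,S)$ is a cut provided that no node of $W$ has a child in $D$ and no node of $S$ has two.

We have $|W\cap[n]|\le C\sqrt n$ for all $n$, so Lemma 3(c) gives $\operatorname{vol}_n(W)\le\omega^C\sqrt n$. The choice of $m$ gives

$$\sum_{n=m}^{T}(n/m)^{(r+1)/2}n^{-3/2}\le T^{-\varepsilon}.$$

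By (3) and (8), some node of $W$ has a child in $D$ with probability at most $\omega^CT^{-\varepsilon}$. Similarly, a given node $u\notin D$ has two children in $D$ with probability at most $(\omega^CT^{-\varepsilon}/\sqrt u)^2$, and these bounds sum to $o(1)$. Letting $\varepsilon\to0$ in (7) completes the proof. ∎

**Remark 1.** Suppose that $q=r$ and the condition for equality in (b) holds. Then a large network that is not yet $r$-robust is, with conditional probability tending to one, already $r$-connected. Moreover, $\mathbb E\tau_{\rm rob}$ is finite if $r\nu>2(r+1)$ and infinite if $r\nu<2(r+1)$. A single node of degree one in the seed is enough to make it infinite.

## VI. Robustness from a Large Regular Seed

For a fixed seed, long delays are rare. A large sparse seed has so many small closed sets that one of them is almost certainly neglected.

**Theorem 2.** *Fix $q\ge r\ge2$ and $1\le d\le r$, and take any sequence of $d$-regular seeds with $N\to\infty$. Put $\nu=d$ if $d<r$, and $\nu=2r$ if $d=r$. The following limits hold in probability.*

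*(a) If $q=r$, then*

$$\frac{\ln\tau_{\rm rob}}{\ln N}\to\theta:=1+\frac2r+\frac{2(r+1)}{r\nu}.$$

*(b) If $d<r$, then $\ln\tau_{\rm con}/\ln N\to1+2/d$. If also $q>r$, then $\ln\tau_{\rm rob}/\ln N\to1+2/d$.*

*Proof.* We work in regime (R). An **atom** is a single seed node if $d<r$, and a pair of adjacent seed nodes if $d=r$. Every atom is closed in the seed and has volume $\nu$. Fix a small $\varepsilon>0$, and note that

$$r\theta=1+(r+1)(1+2/\nu).$$

*Upper bounds.* Let $m=\lceil N^{1+2/\nu+\varepsilon}\rceil$. Take $T=\lfloor N^{\theta+4\varepsilon}\rfloor$ for (a), and $T=\lfloor N^{1+2/\nu+2\varepsilon}\rfloor$ for (b). There are at most $rN$ atoms. For small $\eta$, Lemma 6 shows that with probability $1-o(1)$ every atom has volume at least $2rT^\eta$ at time $m$.

In that case every closed set is active. This is immediate if $d<r$. If $d=r$, each node of the seed part $A$ has a seed neighbor in $A$. Choose one such pair for each node of $A$. These $|A|$ atoms cover each node at most $r+1\le2r$ times, so $\operatorname{vol}_m(A)\ge T^\eta|A|$.

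In (a), we also have $T_1^{\,r}\ge n_0m^{r+1}$ for small $\eta$. Lemmas 4 and 5 now give all of the upper bounds.

*A neglected atom.* From now on let $m=\lfloor N^{1+2/\nu-\varepsilon}\rfloor$ and $T=\lfloor N^{\theta-3\varepsilon}\rfloor>m$. Choose at least $N/4$ disjoint atoms, and let $M_n$ be the number of them that have no child in $G_n$. Consider

$$\Sigma=\sum_{N\le n<\min\{m,\zeta\}}\frac{M_n-M_{n+1}}{M_n},$$

omitting terms with $M_n=0$. By (4), the conditional expectations of the terms sum to at most $\nu\sum_{n<m}g_n=(1-\varepsilon\nu/2+o(1))\ln N$. Since $M_n-M_{n+1}\le q$, the squares of the terms sum to at most $q\sum_{i\ge1}i^{-2}$. The associated martingale therefore has bounded variance.

If $M_m=0$ and $\zeta=T$, then $\Sigma\ge\sum_{i\le N/4}1/(i+q)=\ln N-O(1)$. By Chebyshev's inequality, this has probability $o(1)$. So with probability $1-o(1)$ some atom has no child at time $m$. When $d<r$, this is a node of degree less than $r$, which proves the lower bounds in (b).

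*Lower bound in (a).* Let $A$ be the first chosen atom with no child at time $m$, and let $D$ consist of $A$ and its descendants. Then $D$ is closed, and (8) holds w.o.p. Our choices of $m$ and $T$ give

$$(T/m)^{(r+1)/2}\le N^{-\varepsilon}\sqrt{NT}. \tag{9}$$

Infect $D$ in $G_T$, and then repeatedly infect any node with at least $r$ infected neighbors. We show that, with probability $1-o(1)$, fewer than $j=\lceil N^{1-\varepsilon}\rceil$ further nodes are infected. The uninfected nodes then form a closed set disjoint from $D$, so $G_T$ is not $r$-robust.

Suppose instead that $j$ further nodes are infected, and let $U$ be the first $j$. For each $u\in U$, mark $r$ edges from $u$ to previously infected nodes. All marked edges are distinct. A marked non-seed edge of $u$ leads either to $U$ or to a child of $u$ in $D$, born after time $m$.

Let $U$ have $\kappa$ components with respect to the seed edges, so that each non-seed node is a component by itself. A component with $s$ nodes contains at most $rs/2$ seed edges, and none if $s=1$. Hence at least $1+s/2$ of its $rs$ marked edges are not seed edges within it. At most $2r$ seed edges lead to $A$. The number $\rho$ of marked non-seed edges therefore satisfies

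$$\kappa+j/2-2r\le\rho\le rj. \tag{10}$$

We bound the expected number of such marked structures, on the event that Lemma 3(c) and (8) hold. Expose the nodes in order of birth and use (1). A specified structure has probability at most the product of

- a factor $\omega^C/\sqrt{\bar u\bar w}$ for each marked non-seed edge $uw$;
- a factor $\omega^C(w/m)^{(r+1)/2}/w$ for each endpoint $w\notin U$ of these edges, since $w$ needs a further parent in $D$.

Fix $U$ and its marked seed edges; the latter can be chosen in at most $2^{rj}$ ways. Sum over the far endpoints of the remaining marked edges, one edge at a time. For an edge marked by $u$, the endpoint is either one of at most $(r+1)j$ nodes already in the structure, or a new node $w\in D$. By (9), the contribution of this edge is at most

$$\omega^C\Big(\frac{j}{\sqrt{\bar uN}}+\sum_{w=m}^T\frac{(w/m)^{(r+1)/2}}{w\sqrt{\bar uw}}\Big)\le\omega^CN^{-\varepsilon}\sqrt{N/\bar u}.$$

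A non-seed node $u$ marks $r\ge2$ such edges, so its square root factors multiply to at most $N/u$.

To specify $U$, choose one node from each component, then the component sizes, and then the components themselves. Since seed degrees are at most $r$, the last two choices can be made in at most $C^j$ ways. Also $\sum_{u\le T}N/\bar u\le N(1+\omega)$. Thus the sum of $\prod_{u\in U}N/\bar u$ over all $U$ with $\kappa$ components is at most

$$C^j\frac{(N(1+\omega))^\kappa}{\kappa!}\le\omega^{Cj}(N/j)^\kappa\le\omega^{Cj}N^{\varepsilon\kappa},$$

where we used $j^\kappa/\kappa!\le e^j$. By (10), the expected number of structures is at most

$$\sum_{\kappa\le j}\omega^{Cj}N^{\varepsilon\kappa}N^{-\varepsilon(\kappa+j/2-2r)}=o(1).$$

Letting $\varepsilon\to0$ completes the proof. ∎

**Example 1.** Let the seed be a ring. For $q=r=2$, the network is 2-connected from the start, but it becomes 2-robust only at size $N^{11/4+o(1)}$. For $r=3$, we have $\tau_{\rm con}=N^{2+o(1)}$, while $\tau_{\rm rob}$ is $N^{3+o(1)}$ if $q=3$ and $N^{2+o(1)}$ if $q\ge4$.

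### A. Implications for Consensus and Contagion

In the W-MSR algorithm with parameter $F$, each node discards up to $F$ of the largest and $F$ of the smallest values that it receives, and averages the rest with its own. On a $(2F+1)$-robust graph, this achieves resilient asymptotic consensus whenever each normal node has at most $F$ misbehaving neighbors [3]. Theorem 1 therefore gives the following.

**Corollary 1.** *Let $F\ge1$ and $q\ge2F+1$. For every seed, almost surely, W-MSR achieves resilient asymptotic consensus under this fault model on $G_n$ for all sufficiently large $n$.*

The time $\tau_{\rm rob}$ also has an exact meaning for contagion with threshold $r$. A graph is $r$-robust if and only if, for every partition of its nodes into two parts, at least one part eventually infects the whole graph. Indeed, if both parts fail, the two sets left uninfected form a cut. Conversely, if $(S,S')$ is a cut, then neither $S$ nor its complement succeeds. For $q=r$, Theorem 2 shows that a network grown from a regular seed of degree less than $r$ lacks this property for a polynomially long period after it becomes $r$-connected.

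## VII. Summary

We showed that preferential attachment with $q\ge r\ge2$ links per node almost surely makes the network $r$-robust, from any seed with at least $q$ nodes and no isolated nodes. When $q=r$, the descendants of a neglected part of the seed can delay robustness far beyond connectivity. We found the exact exponents for fixed seeds with at least $2r^2$ nodes and for large regular seeds of degree at most $r$. For regular seeds of degree less than $r$, one spare link per node removes the polynomial delay. Our estimates leave subpolynomial factors undetermined, and they do not cover large irregular seeds or other attachment rules.

## Appendix

### A. Proof of Lemma 2

(a) Put $\lambda_n=1/(b(2\Pi_n-1))$. This sequence is nonincreasing, starts at $1/b$, and satisfies $\lambda_n/\lambda_{n+1}=1+h_n(1+b\lambda_n)$. For $0\le z\le b$ and $0\le\lambda\le1/b$, we have $e^{\lambda z}\le1+\lambda(1+b\lambda)z$. Hence, for $\sigma\le n<\sigma'$,

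$$\mathbb E[e^{\lambda_{n+1}Y_{n+1}}\mid G_n]\le\exp\big(\lambda_{n+1}(1+h_n(1+b\lambda_{n+1}))Y_n\big)\le e^{\lambda_nY_n}.$$

By the maximal inequality for nonnegative supermartingales, $\lambda_nY_n\le(Y_\sigma+K)/b$ throughout, except with probability $e^{-K/b}$.

(b) Put $\lambda_n=1/(b(\Pi_n+1))$. Then $\lambda_\sigma=1/(2b)$, and

$$\lambda_n/\lambda_{n+1}=1+h_n(1-b\lambda_n)\le1+h_n(1-b\lambda_{n+1}).$$

Using $e^{-\lambda z}\le1-\lambda(1-b\lambda)z$, we find in the same way that $e^{-\lambda_nY_n}$ is a supermartingale up to time $\sigma'$. Thus $\lambda_nY_n\ge Y_\sigma/(4b)$ throughout, except with probability $e^{-Y_\sigma/(4b)}$. ∎

### B. Proof of Lemma 5

If $G_T$ is not $r$-connected, its nodes can be partitioned into sets $S,S',Z$ such that $|Z|\le r-1$, the sets $S,S'$ are nonempty, and no edge joins $S$ to $S'$. Then $(S,S')$ is a cut. Suppose that both sides are active, and that $A=S\cap[N]$ is the smaller of their seed parts.

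A non-seed node outside $Z$ lies in $S$ exactly when it has a parent in $S$. So, for fixed $A$ and $Z$, both sides are adapted. For $m\le n<2m$, both have volume at least $|A|T^\eta$, and one has volume at least $(n-r)/2$. By (3), node $n+1$ then has a parent in each side with probability at least $c|A|T^\eta/m$.

No node outside $Z$ may have a parent in each side. The probability of this is at most $\exp(-c|A|T^\eta)$. There are at most $N^aT^r$ choices of $(A,Z)$ with $|A|=a$, so a union bound finishes the proof. ∎

### C. Proof of Lemma 6

Put $Y_n=\operatorname{vol}_n(A)$ and $\sigma=\lceil NT^\eta\omega\rceil$. The claimed bound exceeds one if $m<\sigma$, so assume that $m\ge\sigma$.

Fix $0<s<\nu$, and define $\varphi(y)=\Gamma(y-s)/\Gamma(y)$ for integers $y\ge\nu$. Then $\varphi(y+1)=(1-s/y)\varphi(y)$ and $\varphi(y)\ge cy^{-s}$. If $n\ge\sigma$ and $Y_n\le LT^\eta$, then $Y_n/n=o(1)$, and (2) gives

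$$\mathbb E[\varphi(Y_{n+1})\mid G_n]\le\Big(1-\frac{s-o(1)}{2n}\Big)\varphi(Y_n).$$

Since $Y_n$ is nondecreasing, it follows that

$$\mathbb E\big[\varphi(Y_m)\mathbf 1\{Y_m\le LT^\eta\}\big]\le\varphi(\nu)(m/\sigma)^{-s/2+o(1)}.$$

Therefore $\mathbb P(Y_m\le LT^\eta)\le T^{3s\eta/2+o(1)}(m/N)^{-s/2}$. Taking $s$ sufficiently close to $\nu$ proves the lemma. ∎
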